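# Exact and optimal finite formulas for the support function of the Clarke generalized Jacobian

Claude

*Autonomous unpublished manuscript*

*Keywords:* Generalized jacobian; Support function; Difference quotients; Plenary hull; Divergence equation

## 1. Introduction

Let $F$ be a locally Lipschitz map from an open subset of $\mathbb R^n$ into $\mathbb R^m$, and let $D_F$ be the set where it is differentiable. Clarke's *generalized jacobian* [4] of $F$ at $x_0$ is the convex compact set of $m\times n$ matrices
$$\mathcal JF(x_0)=\operatorname{co}\{\lim JF(x_i):\ x_i\to x_0,\ x_i\in D_F\}.$$
It is determined by its support function $\sigma_{\mathcal JF(x_0)}(M)=\max\{\langle\langle\zeta,M\rangle\rangle:\zeta\in\mathcal JF(x_0)\}$, where $\langle\langle A,B\rangle\rangle=\operatorname{tr}(A^TB)$. One would like to compute this function from the values of $F$. For a matrix $u\otimes v=vu^T$, two values are enough (Clarke [4] for $m=1$, Hiriart-Urruty [9] in general):
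$$\sigma_{\mathcal JF(x_0)}(u\otimes v)=\langle v,F\rangle^\circ(x_0;u):=\limsup_{x\to x_0,\ \varepsilon\to0^+}\frac{\langle F(x+\varepsilon u)-F(x),v\rangle}{\varepsilon}.\tag{1}$$
For an arbitrary $M$ and $n\ge2$, the main theorem of Imbert [11], announced in [10], states that
$$\sigma_{\mathcal JF(x_0)}(M)=\limsup_{x\to x_0,\ \varepsilon\to0^+}\frac1{\varepsilon^n}\int_{\partial(x+[0,\varepsilon]^n)}\langle F,M\nu\rangle\,d\mathcal H^{n-1},\tag{2}$$
where $\nu$ is the outer normal and $\mathcal H^k$ is Hausdorff measure.

Since then, Páles and Zeidan [16] have extended the generalized jacobian to normed spaces. Bartl and Fabian [2] have shown that it can be any nonempty convex compact set of matrices. Schuricht [17] has represented it by integrals of $JF$ against finitely additive measures. We know of no earlier answer to the following questions. Which formulas of the type (2) are true? How well can one do with finitely many values of $F$, as in (1)?

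We write $\|\cdot\|$ for the operator norm and $\operatorname{lip}F(x_0)=\max\{\|\zeta\|:\zeta\in\mathcal JF(x_0)\}$.

**Definition 1.** A *stencil* is a finite $\mathbb R^m$-valued Borel measure $T$ on $\mathbb R^n$ with compact support and $T(\mathbb R^n)=0$. We put $T(G)=\int\langle G,dT\rangle$ and
$$F^T(x_0)=\limsup_{x\to x_0,\ \varepsilon\to0^+}\frac{T(F(x+\varepsilon\,\cdot))}{\varepsilon},\qquad \|T\|_*=\sup\{T(G):G\text{ is 1-Lipschitz}\}.$$
The *error* of $T$ in the direction $M$ is
$$\operatorname{err}(T,M)=\sup\big\{|F^T(x_0)-\sigma_{\mathcal JF(x_0)}(M)|:\ \operatorname{lip}F(x_0)\le1\big\}.\tag{3}$$

Let $\mathcal E(M)$ be the set of stencils of the form $-M\nabla\rho$, with $\rho$ a compactly supported probability measure. This means that
$$T(\varphi)=\int\langle\langle J\varphi,M\rangle\rangle\,d\rho\qquad\text{for all }\varphi\in C^\infty(\mathbb R^n,\mathbb R^m).\tag{4}$$
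In (1), $\rho$ is uniform on a segment, and in (2) it is uniform on a cube. Our first result finds all the exact stencils and computes the error of all the others.

**Theorem 1.** *Let $M\in M_{m,n}(\mathbb R)$ and let $T$ be a stencil.*

*(a) The equality $F^T(x_0)=\sigma_{\mathcal JF(x_0)}(M)$ holds for every locally Lipschitz $F$ if and only if $T\in\mathcal E(M)$.*

*(b) In general, $\operatorname{err}(T,M)=\inf\{\|T-T'\|_*:T'\in\mathcal E(M)\}$.*

*(c) If $M$ has rank $r\ge1$, some element of $\mathcal E(M)$ is supported by an ellipsoid of dimension $r-1$, and none is concentrated on an $\mathcal H^{r-1}$-null set.*

The dimension $n-1$ in (2) can therefore be lowered to $\operatorname{rank}M-1$, and no further. In particular, no finite or countable stencil is exact when the rank is at least 2. Our second result gives the best rate of approximation by $N$ values, even when nonlinear formulas and variable configurations are allowed.

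**Definition 2.** An *$N$-point formula* at $x_0$ is a functional
$$\Lambda(F)=\inf_{\delta>0}\ \sup_{x_1,\dots,x_N\in B(x_0,\delta)}\Phi\big(x_1,\dots,x_N,F(x_1),\dots,F(x_N)\big),$$
where $\Phi$ is any function with values in $[-\infty,+\infty]$. Its error $\operatorname{err}(\Lambda,M)$ is defined as in (3).

If $T$ is supported by $N\ge2$ points $a_j$, then $F^T(x_0)$ is such a formula: let $\Phi=-\infty$ except on the configurations $x_j=x+\varepsilon a_j$. The definition involves a single joint upper limit, like (1) and (2). It does not cover iterated limits.

**Theorem 2.** *Let $M$ have rank $r\ge2$ and nonzero singular values $s_1\ge\dots\ge s_r$. Put $\|M\|_1=s_1+\dots+s_r$, and let $N\ge2$.*

*(a) There is a stencil $T$ supported by at most $N$ points such that*
$$\operatorname{err}(T,M)\le16\,\|M\|_1\,N^{-1/(r-1)}.$$

*(b) Every $N$-point formula $\Lambda$ satisfies*
$$\operatorname{err}(\Lambda,M)\ge s_r\max\Big\{c_r\,N^{-1/(r-1)},\ \frac r{96}\,N^{-4/r}\Big\},$$
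*where $c_r>0$ depends only on $r$.*

Thus, for each fixed $M$ of rank $r\ge 2$, the optimal error has exact order $N^{-1/(r-1)}$, whatever $m$ and $n$ are. The second bound in (b) is explicit in $r$. For the $r\times r$ identity matrix and $0<\eta<1$, an error of at most $\eta r$ requires $(96\eta)^{-r/4}$ points, and $\lceil(16/\eta)^{r-1}\rceil$ points suffice.

Finite stencils also give outer estimates of the whole set $\mathcal JF(x_0)$. Define the *moment* $M_T$ of a stencil by $T(y\mapsto\zeta y)=\langle\langle\zeta,M_T\rangle\rangle$ for all matrices $\zeta$. Let $\mathcal T_N$ be the set of stencils supported by at most $N$ points, and put
$$\operatorname{plen}_NF(x_0)=\{\zeta:\ \langle\langle\zeta,M_T\rangle\rangle\le F^T(x_0)\text{ for all }T\in\mathcal T_N\}.$$
By (1), $\operatorname{plen}_2F(x_0)$ consists of the $\zeta$ such that $\zeta u\in\mathcal JF(x_0)u$ for all $u$. This is the *plenary hull* of $\mathcal JF(x_0)$ [9, 19], whose support function is given in [11, Theorem 2]. The next result extends that formula to all $N$. It also shows that using all $N$-point stencils together does not improve the rate.

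**Theorem 3.** *Let $r=\min(m,n)\ge2$ and $N\ge2$. Then $\operatorname{plen}_NF(x_0)$ is a convex compact set containing $\mathcal JF(x_0)$, with support function*
$$M\mapsto\inf\Big\{\sum_{i=1}^kF^{T_i}(x_0):\ k\ge1,\ T_i\in\mathcal T_N,\ \sum_{i=1}^kM_{T_i}=M\Big\}.\tag{5}$$
*Its Hausdorff distance to $\mathcal JF(x_0)$, in operator norm, is at most $32\,N^{-1/(r-1)}\operatorname{lip}F(x_0)$. There is a single map $F$ with $\operatorname{lip}F(x_0)\le1$ for which this distance is at least $c_r'N^{-1/(r-1)}$ for every $N\ge2$, where $c'_r>0$ depends only on $r$.*

Section 2 collects the tools. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5. The main step towards the lower bounds is Proposition 1, which produces a vector field of divergence 1 that vanishes at $N$ prescribed points and has a controlled Lipschitz constant. Section 6 gives examples and answers a question left open in [11, Remark 3].

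## 2. Preliminaries

Translating if necessary, we take $x_0=0$ in all constructions. By Warga [20] and Fabian and Preiss [7], removing a Lebesgue null set from $D_F$ does not change $\mathcal JF(x_0)$. Hence
$$\sigma_{\mathcal JF(x_0)}(M)=\lim_{\delta\to0^+}\operatorname*{ess\,sup}_{B(x_0,\delta)}\langle\langle JF,M\rangle\rangle.\tag{6}$$
Likewise, $\operatorname{lip}F(x_0)$ is the limit of the Lipschitz constants of $F$ on the balls $B(x_0,\delta)$. By homogeneity, for every locally Lipschitz $F$,
$$|F^T(x_0)-\sigma_{\mathcal JF(x_0)}(M)|\le\operatorname{err}(T,M)\operatorname{lip}F(x_0).\tag{7}$$

We write a singular value decomposition of a matrix of rank $r$ as $M=\sum_{i=1}^rs_i\,u_i\otimes v_i$, with $(u_i)$ and $(v_i)$ orthonormal. The $n\times r$ matrix with columns $u_i$ is denoted by $U$. The norm $\|\cdot\|_1$ is dual to the operator norm.

**Lemma 1.** *For all stencils $T,T'$ and every locally Lipschitz $F$,*
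$$F^T(x_0)\ge\sigma_{\mathcal JF(x_0)}(M_T),\qquad|F^T(x_0)-F^{T'}(x_0)|\le\|T-T'\|_*\operatorname{lip}F(x_0).$$

**Proof.** If $x\in D_F$, then $T(F(x+\varepsilon\,\cdot))/\varepsilon\to\langle\langle JF(x),M_T\rangle\rangle$ as $\varepsilon\to0^+$. With (6), this gives the first inequality.

Let $L>\operatorname{lip}F(x_0)$. After composing $F$ with the projection onto a small closed ball around $x_0$, we may assume that $F$ is $L$-Lipschitz on $\mathbb R^n$. Then so is $F(x+\varepsilon\,\cdot)/\varepsilon$, and the second inequality follows. $\square$

Let $K$ be a nonempty convex compact set of matrices. We denote by $\mathcal L(K)$ the set of Lipschitz maps $G:\mathbb R^n\to\mathbb R^m$ with $JG\in K$ almost everywhere. The next two lemmas are variants of the realization theorem of [2] in which we also prescribe values of the map.

**Lemma 2.** *Let $G_k\in\mathcal L(K)$ with $G_k(0)=0$. Let $0<\alpha_k\le\beta_k$ with $\beta_{k+1}\le e^{-k}\alpha_k$ for $k\ge1$. There is a Lipschitz map $F$ such that $F(0)=0$, $\mathcal JF(0)\subset K$, and $F=G_k$ on $\{\alpha_k\le|x|\le\beta_k\}$ for every $k$.*

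**Proof.** Define $F$ as required at $0$ and on these annuli, and put $F=G_1$ for $|x|\ge\beta_1$. For $\beta_{k+1}\le|x|\le\alpha_k$, put
$$F=\theta G_k+(1-\theta)G_{k+1},\qquad\theta(x)=\frac{\log(|x|/\beta_{k+1})}{\log(\alpha_k/\beta_{k+1})}.$$
Let $L=\max_{\zeta\in K}\|\zeta\|$. In this region $|\nabla\theta|\le1/(k|x|)$ and $|G_k-G_{k+1}|\le2L|x|$, so $JF$ is almost everywhere within $2L/k$ of $K$. The map $F$ is locally Lipschitz away from $0$, with $\|JF\|\le3L$ and $|F(x)|\le L|x|$. It is therefore Lipschitz, and (6) gives $\mathcal JF(0)\subset K$. $\square$

**Lemma 3.** *There is a Lipschitz map $F_K$ such that $\mathcal JF_K(0)=K$ and $F_K^T(0)\ge T(G)$ for all stencils $T$ and all $G\in\mathcal L(K)$.*

**Proof.** Choose a countable subset of $\mathcal L(K)$ that is dense for locally uniform convergence and contains the maps $y\mapsto\zeta y$ for $\zeta$ in a dense subset of $K$. Let $(H_k)$ list each of its elements infinitely often. Take $b_k\in\mathbb R^n$ with $|b_k|=2k$. Choose $\varepsilon_k>0$ inductively so that $\alpha_k=k\varepsilon_k$ and $\beta_k=3k\varepsilon_k$ satisfy the hypothesis of Lemma 2. Let $F_K$ be given by that lemma for
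$$G_k(x)=\varepsilon_k\big(H_k(x/\varepsilon_k-b_k)-H_k(-b_k)\big).$$
On the ball $|y|\le k$, the map $y\mapsto F_K(\varepsilon_kb_k+\varepsilon_ky)/\varepsilon_k$ differs from $H_k$ by a constant. Since $\varepsilon_kb_k\to0$, we obtain $F_K^T(0)\ge T(H_j)$ for every $j$, and $\mathcal JF_K(0)$ contains a dense subset of $K$. Both assertions follow by density. $\square$

## 3. The exact formulas

### 3.1. Proof of Theorem 1(a) and (b)

We prove three claims. The first is the usual averaging argument, which also underlies [11] and [20].

**Claim 1.** *If $T\in\mathcal E(M)$, then $F^T(x_0)=\sigma_{\mathcal JF(x_0)}(M)$ for every $F$.*

**Proof.** Taking $\varphi$ linear in (4) gives $M_T=M$, so the inequality $\ge$ follows from Lemma 1.

Let $\beta>\sigma_{\mathcal JF(x_0)}(M)$. By (6), there is an open ball around $x_0$ on which mollifications $F_j$ of $F$ converge uniformly to $F$ and satisfy $\langle\langle JF_j,M\rangle\rangle\le\beta$. If this ball contains $x+\varepsilon(\operatorname{supp}T\cup\operatorname{supp}\rho)$, then (4) gives $T(F_j(x+\varepsilon\,\cdot))/\varepsilon\le\beta$. Letting $j\to\infty$ yields $F^T(x_0)\le\beta$. $\square$

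**Claim 2.** *$\operatorname{err}(T,M)$ equals $\Delta:=\inf\{\|T-T'\|_*:T'\in\mathcal E(M)\}$.*

**Proof.** Claim 1 and Lemma 1 give $\operatorname{err}(T,M)\le\Delta$.

For the converse, let $\mathcal G$ be the set of 1-Lipschitz maps vanishing at $0$. It is convex, and compact for locally uniform convergence. Let $\mathcal R$ be the convex set of smooth compactly supported probability densities. For $\rho\in\mathcal R$, the stencil $T_\rho=-M\nabla\rho\,dy$ belongs to $\mathcal E(M)$, and
$$f(G,\rho):=T(G)-T_\rho(G)=T(G)-\int\langle\langle JG,M\rangle\rangle\rho\,dy.$$
The function $f$ is affine in each variable and continuous in $G$ on the compact set $\mathcal G$. Under these hypotheses the minimax theorem [8] states that $\max_G\inf_\rho f=\inf_\rho\max_Gf$. The right-hand side is $\inf_\rho\|T-T_\rho\|_*\ge\Delta$. Hence some $G\in\mathcal G$ satisfies
$$T(G)-\beta\ge\Delta,\qquad\text{where }\beta=\operatorname*{ess\,sup}_{\mathbb R^n}\langle\langle JG,M\rangle\rangle.$$
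Put $K=\{\zeta:\|\zeta\|\le1,\ \langle\langle\zeta,M\rangle\rangle\le\beta\}$, so that $G\in\mathcal L(K)$. The map of Lemma 3 satisfies $\operatorname{lip}F_K(0)\le1$, $\sigma_{\mathcal JF_K(0)}(M)\le\beta$ and $F_K^T(0)\ge T(G)$. Thus $\operatorname{err}(T,M)\ge\Delta$. $\square$

**Claim 3.** *If $\Delta=0$, then $T\in\mathcal E(M)$.*

**Proof.** As $\mathcal E(0)=\{0\}$, we may assume $M\ne0$. Let $T_k=-M\nabla\rho_k\in\mathcal E(M)$ with $\|T-T_k\|_*\to0$. Testing on linear maps gives $M_T=M$. A subsequence of $(\rho_k)$ converges vaguely to a nonnegative measure $\rho$ of mass at most 1, and (4) holds for compactly supported $\varphi$. It remains to show that $\rho$ has compact support and mass 1.

Let $D$ be a closed ball containing $\operatorname{supp}T$, and choose $v$ with $u:=M^Tv\ne0$. Taking $\varphi=\psi v$ gives $\int\langle\nabla\psi,u\rangle\,d\rho=0$ for all $\psi\in C_c^\infty(\mathbb R^n\setminus D)$.

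Let $x\notin D$. After changing the sign of $u$ if necessary, the half-line $x+\mathbb R_+u$ is at positive distance from $D$. If $\psi$ is supported close enough to $x$, the function $t\mapsto\int\psi(y-tu)\,d\rho(y)$ is therefore constant on $[0,\infty)$. It tends to $0$ at infinity because $\rho$ is finite. So $\rho$ vanishes near $x$.

Hence $\operatorname{supp}\rho\subset D$, and (4) holds for all smooth $\varphi$. Linear maps then give $M_T=\rho(\mathbb R^n)M$, so $\rho(\mathbb R^n)=1$. $\square$

Claim 2 is assertion (b), and the three claims together give (a).

### 3.2. Explicit formulas and proof of Theorem 1(c)

Consider any factorization $M=BA^T$, with $A\in M_{n,k}(\mathbb R)$ and $B\in M_{m,k}(\mathbb R)$. The divergence of $y\mapsto B^T\varphi(Ay)$ is $\langle\langle J\varphi(Ay),M\rangle\rangle$. So for every bounded Lipschitz domain $D\subset\mathbb R^k$, the divergence theorem shows that
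$$T(\varphi)=\frac1{|D|}\int_{\partial D}\langle\varphi(Ay),B\nu(y)\rangle\,d\mathcal H^{k-1}(y)\tag{8}$$
defines an element of $\mathcal E(M)$. Here $\rho$ is the image under $A$ of the uniform probability on $D$.

Take $k=r$, let $A$ and $B$ have columns $\sqrt{s_i}\,u_i$ and $\sqrt{s_i}\,v_i$, and let $D$ be the unit ball. With $\omega$ the uniform probability on $\mathbb S^{r-1}$, we obtain
$$T_0(\varphi)=r\int_{\mathbb S^{r-1}}\langle\varphi(Ay),By\rangle\,d\omega(y).\tag{9}$$
This proves the first half of (c).

Now let $T=-M\nabla\rho$ be any element of $\mathcal E(M)$, and let $\bar\rho$ be the image of $\rho$ under $U^T:\mathbb R^n\to\mathbb R^r$. Taking $\varphi(y)=s_i^{-1}\psi(U^Ty)v_i$ in (4) gives
$$\int\partial_i\psi\,d\bar\rho=s_i^{-1}\int\psi(U^Ty)\,\langle v_i,dT(y)\rangle .$$
So $\nabla\bar\rho$ is a finite measure. The mollifications of $\bar\rho$ are bounded in $W^{1,1}$ and have uniformly bounded supports, so they are precompact in $L^1$. Hence $\bar\rho$ is a function of bounded variation on $\mathbb R^r$. The gradient of such a function vanishes on $\mathcal H^{r-1}$-null sets [1, Lemma 3.76].

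If $T$ were concentrated on an $\mathcal H^{r-1}$-null set $E$, then $\nabla\bar\rho$ would be concentrated on the $\mathcal H^{r-1}$-null set $U^TE$, and so would be zero. This is impossible for a compactly supported probability measure. $\square$

## 4. Formulas with $N$ points

### 4.1. Proof of Theorem 2(a)

Put $h=16N^{-1/(r-1)}$. There is a Borel map $a:\mathbb S^{r-1}\to\mathbb S^{r-1}$ that takes at most $N$ values and satisfies $|y-a(y)|\le h$. If $h\ge2$, a constant map will do. If $h<2$, send $y$ to a nearest point of a maximal $h$-separated subset of the sphere. The open balls of radius $h/2$ centred on this subset are disjoint and lie in the shell $1-h/2\le|y|\le1+h/2$. Their number is at most
$$\frac{(1+h/2)^r-(1-h/2)^r}{(h/2)^r}\le2r\Big(1+\frac2h\Big)^{r-1}\le\Big(\frac{16}h\Big)^{r-1}=N,$$
since $2r\le4^{r-1}$ and $1+2/h\le4/h$.

With $A,B$ as in (9) and $Q$ in the orthogonal group $O(r)$, put
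$$T_Q(\varphi)=r\int_{\mathbb S^{r-1}}\langle\varphi(AQa(y)),BQy\rangle\,d\omega(y).$$
Since $\int y\,d\omega=0$, this is a stencil in $\mathcal T_N$. Replacing $y$ by $Qy$ in (9) gives
$$\|T_Q-T_0\|_*\le r\int|AQ(y-a(y))|\,|BQy|\,d\omega(y).$$
For a fixed vector $w$, the means of $|AQw|^2$ and of $|BQw|^2$ over $Q\in O(r)$ both equal $|w|^2\|M\|_1/r$. By the Cauchy–Schwarz inequality, the mean of the right-hand side is at most $h\|M\|_1$. Hence $\|T_Q-T_0\|_*\le h\|M\|_1$ for some $Q$, and Theorem 1(b) concludes the proof. $\square$

### 4.2. Vector fields of divergence 1 with prescribed zeros

**Proposition 1.** *Let $r\ge2$, and let $S\subset\mathbb R^r$ be a nonempty set of at most $N$ points. There is a map $G:\mathbb R^r\to\mathbb R^r$ that vanishes on $S$, satisfies $\operatorname{div}G=1$ almost everywhere, and is Lipschitz with constant at most*
$$L(N):=\min\Big\{C_rN^{1/(r-1)},\ \frac{12}rN^{4/r}\Big\}.$$
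*The constant $C_r$ depends only on $r$.*

No separation of the points is assumed. Put $d(x)=\operatorname{dist}(x,S)$ and $\lambda=N^{1/(r-1)}$. The exponent $1/(r-1)$ comes from the following inequality.

**Lemma 4.** *For every $\psi\in C_c^\infty(\mathbb R^r)$,*
$$\int|\psi|\le8\lambda\int d\,|\nabla\psi|.$$

**Proof.** Let $\pi_i:\mathbb R^r\to\mathbb R^{r-1}$ delete the $i$th coordinate, and let $d_i$ be the distance to $\pi_iS$. Then $d_i\circ\pi_i\le d$.

Let $E\subset\mathbb R^{r-1}$ have finite positive measure, and define $h$ by $N(2h)^{r-1}=|E|/2$. The set $\{d_i<h\}$ is covered by $N$ cubes of side $2h$, so $d_i\ge h$ on at least half of $E$. Thus
$$\int_Ed_i\ge\frac{h|E|}2\ge\frac{|E|^{r/(r-1)}}{8\lambda}.\tag{10}$$

Define $f_i$ on $\mathbb R^{r-1}$ by $f_i=\int_{\mathbb R}|\partial_i\psi|\,dx_i$. Then $|\psi|\le f_i\circ\pi_i$, so $\pi_i\{|\psi|>t\}\subset\{f_i>t\}$ for $t>0$. The Loomis–Whitney inequality [14] states that $|W|^{r-1}\le\prod_i|\pi_iW|$ for every open set $W\subset\mathbb R^r$. Together with the arithmetic–geometric mean inequality and (10), it gives
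$$|\{|\psi|>t\}|\le\frac1r\sum_{i=1}^r|\{f_i>t\}|^{r/(r-1)}\le\frac{8\lambda}r\sum_{i=1}^r\int_{\{f_i>t\}}d_i.$$
Integrate in $t$ and use $\int d_if_i\le\int d\,|\nabla\psi|$. $\square$

**Proof of Proposition 1.** Steps 1 and 2 give a field satisfying the first bound, and Step 3 gives one satisfying the second.

*Step 1: a measurable solution.* We use the standard duality between inequalities of this kind and the divergence equation (see [3, 6]). By Lemma 4, the map $d\,\nabla\psi\mapsto-\int\psi$ is a well-defined linear form of norm at most $8\lambda$ on a subspace of $L^1(\mathbb R^r,\mathbb R^r)$. By the Hahn–Banach theorem, it is represented by a measurable field $H$ with $|H|\le8\lambda$. The field $Y(x)=d(x)H(x)$ satisfies
$$\operatorname{div}Y=1\ \text{ in the sense of distributions},\qquad|Y|\le8\lambda d.\tag{11}$$

*Step 2: regularization.* Below, $c$ and $C$ denote positive constants depending only on $r$. Let $\Omega=\mathbb R^r\setminus S$. A multiple of the regularized distance [18, Chapter VI, Theorem 2] is a function $\delta\in C^\infty(\Omega)$ with
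$$c\,d\le\delta\le d/2,\qquad|\nabla\delta|\le C,\qquad\|\nabla^2\delta\|\le C/d.$$
Let $\chi\ge0$ be an even smooth function with integral 1, supported in the unit ball. We use a mollifier of variable radius that is compatible with the divergence, as is done in finite element theory (see [13, Section 5]). For a locally integrable field $X$ and $x\in\Omega$, put
$$W_z(x)=\big(1+\langle\nabla\delta(x),z\rangle\big)X(x+\delta(x)z)-\big\langle\nabla\delta(x),X(x+\delta(x)z)\big\rangle z,$$
$$RX(x)=\int W_z(x)\chi(z)\,dz.$$
Equivalently, $RX(x)=\int k(x,y)X(y)\,dy$, where
$$k(x,y)=\delta(x)^{-r}\chi(z)\Big[\big(1+\langle\nabla\delta(x),z\rangle\big)I-z\nabla\delta(x)^T\Big],\qquad z=\frac{y-x}{\delta(x)}.$$
This kernel is smooth, vanishes for $|y-x|\ge d(x)/2$, and satisfies $\|k\|\le Cd(x)^{-r}$ and $\|\nabla_xk\|\le Cd(x)^{-r-1}$. Where it does not vanish, (11) gives $|Y(y)|\le12\lambda d(x)$. Hence $G:=RY$ is smooth on $\Omega$, with
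$$|G|\le C\lambda d,\qquad\|JG\|\le C\lambda.$$
Extended by $0$ on the finite set $S$, the map $G$ is continuous, and therefore $C\lambda$-Lipschitz.

We now compute its divergence. Suppose first that $X$ is smooth. Write $p=\nabla\delta(x)$, and evaluate $X$ and $J=JX$ at $x+\delta(x)z$. The map $x\mapsto X(x+\delta(x)z)$ has jacobian matrix $J(I+zp^T)$. So the two terms whose difference is $W_z$ have respective divergences
$$\langle\nabla^2\delta\,z,X\rangle+(1+\langle p,z\rangle)(\operatorname{tr}J+\langle p,Jz\rangle)\quad\text{and}\quad\langle\nabla^2\delta\,z,X\rangle+(1+\langle p,z\rangle)\langle p,Jz\rangle.$$
Thus $\operatorname{div}W_z=(1+\langle p,z\rangle)\operatorname{tr}J$. If $\operatorname{div}X=1$, it follows that $\operatorname{div}RX=1$, because $\chi$ is even.

Apply this to ordinary mollifications $Y_j$ of $Y$. They have divergence 1 and converge to $Y$ in $L^1_{\rm loc}$, so $RY_j\to G$ locally uniformly on $\Omega$. Hence $\operatorname{div}G=1$ on $\Omega$.

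*Step 3: the second bound.* We combine a random projection with Kirszbraun's theorem, a device of Johnson and Lindenstrauss [12]. Let $q=\lceil r/2\rceil$, so that $r-q\ge r/3$, and let $t=N^{-2/q}/3$. Let $P$ be the orthogonal projection onto a uniformly distributed subspace of dimension $q$. For a unit vector $w$ and $0<\beta<1$, the probability that $|Pw|^2\le\beta q/r$ is at most $(e\beta)^{q/2}$ [5, Lemma 2.2].

Taking $\beta=t^2r/q\le2t^2$, we see that $|Pw|\le t$ has probability at most $(3t)^q=N^{-2}$. There are fewer than $N^2$ pairs in $S$, so some $P$ satisfies $|P(a-b)|\ge t|a-b|$ for all $a,b\in S$. By Kirszbraun's theorem, the map $Pa\mapsto a-Pa$, $a\in S$, extends to a $t^{-1}$-Lipschitz map $g$ from the range of $P$ into its kernel. Put
$$G(x)=\frac{x-Px-g(Px)}{r-q}.$$
This field vanishes on $S$. The map $g\circ P$ takes values in $\ker P$ and is constant along $\ker P$, so it has divergence zero, and $\operatorname{div}G=1$. The Lipschitz constant of $G$ is at most $3(1+t^{-1})/r\le12N^{4/r}/r$. $\square$

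**Corollary 1.** *Let $M\in M_{m,n}(\mathbb R)$ have rank $r\ge2$, and put $\kappa_N=s_r/L(N)$. For every set $S\subset\mathbb R^n$ of at most $N$ points, there is a 1-Lipschitz map $G:\mathbb R^n\to\mathbb R^m$ that vanishes on $S$ and satisfies $\langle\langle JG,M\rangle\rangle=-\kappa_N$ almost everywhere.*

**Proof.** We may assume $S\neq\emptyset$. Let $(g_1,\dots,g_r)$ be the field given by Proposition 1 for $U^TS$, and put
$$G(x)=-\kappa_N\sum_{i=1}^rs_i^{-1}g_i(U^Tx)\,v_i.$$
Its Lipschitz constant is at most $\kappa_NL(N)/s_r=1$. Almost everywhere,
$$\langle\langle JG,M\rangle\rangle=\sum_is_i\langle JG\,u_i,v_i\rangle=-\kappa_N\sum_i\partial_ig_i(U^Tx)=-\kappa_N.\qquad\square$$

### 4.3. Proof of Theorem 2(b)

As is usual for lower bounds in numerical analysis [15], we compare two maps that have the same samples.

We may assume that $\eta=\operatorname{err}(\Lambda,M)$ is finite. For the zero map, $|\Lambda(0)|\le\eta$. Choose $N$-tuples $X^k$ tending to $(0,\dots,0)$ such that $\Phi(X^k,0,\dots,0)\to\Lambda(0)$. Let $S_k$ consist of $0$ and the points of $X^k$. Choose $0<\alpha_k\le\beta_k$ with $\beta_k\to0$ and
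$$S_k\setminus\{0\}\subset\{\alpha_k\le|x|\le\beta_k\}.$$
After passing to a subsequence, $\beta_{k+1}\le e^{-k}\alpha_k$.

Put $\kappa=\kappa_{N+1}$ and $K=\{\zeta:\|\zeta\|\le1,\ \langle\langle\zeta,M\rangle\rangle=-\kappa\}$. Corollary 1 gives maps $G_k\in\mathcal L(K)$ vanishing on $S_k$. Lemma 2 then gives a map $F$ that vanishes on every $S_k$ and satisfies $\mathcal JF(0)\subset K$. Consequently
$$\operatorname{lip}F(0)\le1,\qquad\sigma_{\mathcal JF(0)}(M)=-\kappa,\qquad\Lambda(F)\ge\Lambda(0)\ge-\eta.$$
So $\eta\ge\Lambda(F)+\kappa\ge\kappa-\eta$. Since $L(N+1)\le4L(N)$, we obtain
$$\eta\ge\frac\kappa2\ge\frac{s_r}{8L(N)}.$$
This is (b), with $c_r=1/(8C_r)$. $\square$

## 5. The sets $\operatorname{plen}_NF(x_0)$

**Proof of Theorem 3.** The set $\operatorname{plen}_NF(x_0)$ is closed and convex, and it contains $\mathcal JF(x_0)$ by Lemma 1. Put $\ell=\operatorname{lip}F(x_0)$. Two-point stencils show that its elements satisfy $\langle\zeta u,v\rangle\le\ell|u||v|$, that is, $\|\zeta\|\le\ell$. It is therefore compact.

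For (5) we follow the argument given in [11] for $N=2$. Call this function $\Psi$. It is less than $+\infty$ because every matrix is a sum of matrices $u\otimes v$, and it is at least $\sigma_{\mathcal JF(x_0)}$ by Lemma 1. It is also subadditive and positively homogeneous. So it is the support function of $\{\zeta:\langle\langle\zeta,\cdot\rangle\rangle\le\Psi\}$. By the definition of $\Psi$, this set is $\operatorname{plen}_NF(x_0)$.

Next, put $\eta=16N^{-1/(r-1)}$, and let $\zeta\in\operatorname{plen}_NF(x_0)$ and $\|M\|_1\le1$. There is $T\in\mathcal T_N$ with $\operatorname{err}(T,M)\le\eta$: use (1) if $M$ has rank at most 1, and Theorem 2(a) if its rank is between 2 and $r$. Applying (7) first to the map $y\mapsto\zeta y$ and then to $F$, we get
$$\langle\langle\zeta,M\rangle\rangle\le\langle\langle\zeta,M_T\rangle\rangle+\eta\ell\le F^T(x_0)+\eta\ell\le\sigma_{\mathcal JF(x_0)}(M)+2\eta\ell.$$
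Since this holds whenever $\|M\|_1\le 1$, the distance from $\zeta$ to $\mathcal JF(x_0)$ is at most $2\eta\ell$.

Finally, fix $M$ of rank $r$ with $s_1=\dots=s_r=1$. Let $F=F_K$ be given by Lemma 3 for
$$K=\{\zeta:\|\zeta\|\le1,\ \langle\langle\zeta,M\rangle\rangle\le0\}.$$
Put $\zeta_N=\kappa_NM/(2r)$. Corollary 1 implies $\kappa_N\le\|M\|_1=r$, so $\|\zeta_N\|\le1/2$. Moreover $\langle\langle\zeta_N,M\rangle\rangle=\kappa_N/2$.

Given $T\in\mathcal T_N$, take $G$ from Corollary 1 with $S=\operatorname{supp}T$. The map $H(y)=\zeta_Ny+G(y)/2$ belongs to $\mathcal L(K)$, so
$$F^T(0)\ge T(H)=\langle\langle\zeta_N,M_T\rangle\rangle.$$
Thus $\zeta_N\in\operatorname{plen}_NF(0)$. Its distance to $K=\mathcal JF(0)$ is at least
$$\frac{\langle\langle\zeta_N,M\rangle\rangle}{\|M\|_1}=\frac{\kappa_N}{2r}\ge\frac{N^{-1/(r-1)}}{2rC_r}.\qquad\square$$

## 6. Relations with earlier results; examples

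### 6.1. The formulas (1) and (2)

Section 7.1 of [11] leaves unexplained how (2) is related to Clarke's directional derivative when $m=1$. Both are instances of (8). Formula (2) corresponds to $k=n$, $A=I$, $B=M$ and $D=(0,1)^n$. Formula (1) corresponds to $k=1$, $A=u$, $B=v$ and $D=(0,1)$.

### 6.2. Forward differences are not exact

The simplest finite substitute for (2) is the upper limit of $\sum_i\langle F(x+\varepsilon e_i)-F(x),Me_i\rangle/\varepsilon$. Take $m=n=2$, $M=I$ and $F(x)=|x_1-x_2|\,(1,1)$. Then $\operatorname{div}F=0$ almost everywhere, so $\sigma_{\mathcal JF(0)}(I)=0$. However, the sum equals 2 at $x=0$ for every $\varepsilon>0$. By Theorem 2(b), every formula with a fixed number of points fails for some map.

### 6.3. A cone that is not closed

For $\zeta$ in the plenary hull of $\mathcal JF(x_0)$, Remark 3 of [11] asks whether the convex cone $\mathcal C$ generated by
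$$\{u\otimes v:\ \langle\zeta u,v\rangle=\langle v,F\rangle^\circ(x_0;u)\}$$
must be closed. It need not be. Take $\zeta=0$ and a map $F$, given by [2] or by Lemma 3, with
$$\mathcal JF(0)=\left\{\begin{bmatrix}0&a\\-a&b\end{bmatrix}:\ |a|\le1,\ -1\le b\le0\right\}.$$
Writing $u=(u_1,u_2)$ and $v=(v_1,v_2)$, formula (1) gives
$$\langle v,F\rangle^\circ(0;u)=|u_2v_1-u_1v_2|+\max(0,-u_2v_2).$$
This vanishes exactly when $u\otimes v$ is of the form $w\otimes w$ or is a multiple of $e_1\otimes e_1$. So $\mathcal C$ is the sum of the cone of symmetric positive semidefinite matrices and the line $\mathbb R\,e_1\otimes e_1$.

Let $M=e_1\otimes e_2+e_2\otimes e_1$. Then $M\notin\mathcal C$, because $\det(M+s\,e_1\otimes e_1)=-1$ for every $s$. On the other hand, for every $t>0$,
$$M+t\,e_2\otimes e_2=t^{-1}(e_1+te_2)\otimes(e_1+te_2)-t^{-1}e_1\otimes e_1\in\mathcal C.$$
Letting $t\to0^+$ shows that $\mathcal C$ is not closed.
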